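\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}_n}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{\huge Machine Learning for Variance Reduction When the Treatment Leaks into the Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variance reduction in randomized experiments when the treatment may have changed some of the predictive features. Of $d$ features at most $s$ are affected, in arbitrary ways, and the analyst does not know which. We ask how short a uniformly valid confidence interval for the average treatment effect can be. For every distribution with bounded outcomes and every learning algorithm, $s$ unknown leaks cost no more than deleting the $m$ most valuable features, provided that $m\gg s^2\log(ed/s)$. This exchange rate is sharp for $s\le d^{1/2-c}$: if $m\ll s^2\log d$, the outcome can be almost perfectly predictable after any $m$ deletions while no valid interval improves appreciably on the difference in means. Much more is possible when the unaffected features are noisy measurements of a latent user state, as in exchangeable and generalized linear factor models. Any fixed fraction of the features below one half may then be affected, and we still attain the semiparametric efficiency bound of an oracle who observes the latent state. The interval stays valid if the latent model is false, and the fraction one half is sharp.
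\end{abstract}

\section{Introduction}

Online experiments look for small effects in noisy metrics, and regression adjustment is the standard way to make them more sensitive \cite{deng,lin}. The MLRATE estimator of Guo, Coey, Konutgan, Li, Schoener and Goldman \cite{mlrate} allows the adjustment to come from a general machine learning (ML) model, which need not be correct. It places one substantive restriction on the features: they must be independent of the treatment. In practice this means using pre-experiment data. The gain is then limited by how well a user's past predicts their present, and better learning algorithms cannot move this limit \cite{hahn,jinba}.

A platform also records many metrics \emph{during} the experiment. These can predict the outcome far better, and a narrow product change may leave most of them alone \cite{lincrespo}. The trouble is that the treatment leaks into some of them, and nobody knows which. A leak of one standard error usually passes a balance test, yet it can be enough to spoil a confidence interval (CI). MLRATE has a safeguard against poor predictions. Is there also a safeguard against leaky features, and how much variance reduction survives it?

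We give three answers, assuming for validity only that at most $s$ of the $d$ features are affected. First, for any distribution and any learner, we construct an asymptotically normal estimator that is as precise as an oracle who knows the affected features but must give up $m$ further ones, whenever $m\gg s^2\log(ed/s)$ (Theorem \ref{thm:delete}). Second, when the unaffected features measure a latent state, we show that leaks into any fixed minority of the features cost nothing to first order (Theorem \ref{thm:latent}). The resulting variance is the efficiency bound for observing that state, which can be an arbitrarily small fraction of the best variance available from pre-experiment data. Third, we prove matching lower bounds. Neither the rate $s^2\log d$ nor the fraction one half can be improved by any method (Theorem \ref{thm:lower} and Proposition \ref{prop:half}).

\section{Outcome prediction with leaky features}

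\subsection{Setup \& motivation}

Each user has an outcome $Y\in[0,1]$, pre-experiment covariates $X$, and further features $W=(W_1,\dots,W_d)$, each of which may be a vector. We condition on the assignment. The \emph{analysis sample} then consists of $pN$ iid draws from the treated law $P_1$ and, independently, $(1-p)N$ from the control law $P_0$, where $p\in(0,1)$ is fixed. The average treatment effect (ATE) is $\tau=P_1Y-P_0Y$. The laws, and the numbers $d$ and $s$, may change with $N$.

Call $A\subseteq[d]$ \emph{eligible} if $(X,W_A)$ has the same law in both arms. Subsets of eligible sets are eligible. Our model is
\[
\cP(d,s)=\{(P_0,P_1):\text{ some set of size } d-s \text{ is eligible}\}.
\]
It places no restriction on the dependence among the features, or on what the treatment does to the other $s$. Those could even be copies of $Y$. Fix a level $a\in(0,1)$ and let $z=\Phi^{-1}(1-a/2)$. An interval $I$ is \emph{honest} on $\cP(d,s)$ if
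\[
\limsup_{N\to\infty}\ \sup_{\cP(d,s)}\ \max\{\Pr(\tau<\inf I),\ \Pr(\tau>\sup I)\}\le a/2 .
\]
Along a given sequence of laws we measure its precision by the standard error that its length implies,
\[
\sigma(I)=\inf\{\sigma\ge0:\ \Pr(\sqrt N\,|I|\le 2z\sigma)\to1\}.
\]

For a function $f$ of a user, let $\Delta f$ be the difference between its treated and control averages in the analysis sample. Put
\[
\G f=\sqrt N\{\Delta f-(P_1f-P_0f)\},\qquad
\langle f,h\rangle=\frac{\Cov_1(f,h)}{p}+\frac{\Cov_0(f,h)}{1-p},
\]
so that $\Var(\G f)=\|f\|^2=\langle f,f\rangle$. If $|f|\le1$ then $\|f\|^2\le v_0:=1/(p(1-p))$. When $A$ is eligible and $g$ is a function of $(X,W_A)$, the estimator $\Delta(Y-g)$ is unbiased and has variance $\|Y-g\|^2/N$. In this notation the asymptotic variance of MLRATE with limiting predictor $g$ is $\min_\beta\|Y-\beta g\|^2$. The best function of $(X,W_A)$ and its standard error are
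\[
\mu_A=(1-p)E_1[Y\mid X,W_A]+pE_0[Y\mid X,W_A],\qquad \sigma_A=\|Y-\mu_A\| .
\]
Thus $\sigma_\emptyset$ is the limit for pre-experiment adjustment. Our aim is to approach $\sigma_A$ for a large eligible $A$ that we do not know.

We use two auxiliary samples, independent of each other and of the analysis sample. On a \emph{training sample}, an arbitrary learner produces a predictor $g_A(X,W_A)\in[0,1]$ for any requested $A\subseteq[d]$. We regard linear calibration as part of the learner. Any other fixed bound on the predictions would change only the constants. We condition on the training sample unless we say otherwise. A \emph{pilot sample}, with $n\le N$ users per arm, gives the empirical version $\langle\cdot,\cdot\rangle_n$ of the inner product, in which covariances have divisor $n$. Auxiliary samples of size $o(N)$ can be taken out of the experiment at no first-order cost.

\subsection{Related work}

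Adjustment for covariates known to be independent of the treatment is well understood \cite{deng,lin,mlrate,hahn,jinba}. The same holds for post-treatment variables that are known to be unaffected \cite{ashby}, and known control outcomes can be used to learn a latent state \cite{du}. The closest work on online experiments is that of Lin and Crespo \cite{lincrespo}, who screen in-experiment covariates with two-sample tests and adjust linearly for the survivors. They point out that passing such a test does not prove that a covariate is unaffected. Our results cover leaks that are too small to detect.

A second line of work allows some identifying variables to be invalid, with a bound on their number. Examples include instruments \cite{kang16,kang22,guo} and proxies \cite{yu}. We borrow the form of that assumption. The closest efficiency result is due to Wang, Zhao, Hastie and Owen \cite{cate}. In a linear Gaussian factor model with a sparse vector $\beta$ of effects, they match an oracle who sees the factors when $\sqrt N\|\beta\|_1/d\to0$. This condition rules out a constant fraction of the features moving by one standard error. Theorem \ref{thm:latent} has no condition on the sizes of the effects, permits nonlinear models and general learners, and does not use the factor structure for coverage.

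A third line concerns a Gaussian location parameter when some observations are shifted. Fourier methods for this problem go back to Jin and Cai \cite{jincai}. Kotekal and Gao \cite{kotekal} show that consistent estimation is possible with a constant fraction of arbitrary shifts, and Wang, Chai and Gao \cite{wcg} construct adaptive CIs. Their observation that shifted data still carry Gaussian noise is essential to our second method. We apply it to vectors of nonlinear predictions with arbitrary dependence, using deconvolution kernels \cite{stefanski} and a principal factor decomposition as in \cite{fan}.

Our first method combines an energy increment argument, familiar from regularity lemmas \cite{frieze}, with a max--min estimator of the kind used against corrupted sensors \cite{mo}. The second-moment calculation in our lower bound is standard in sparse detection \cite{baraud}, and the quantity $s^2\log(1+d/s^2)$ is known as the minimax risk for the sum of a sparse Gaussian mean vector \cite{collier}. To our knowledge, the general conversion of leaks into deletions is new.

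\subsection{Estimation and inference with leaky features}

The first procedure deletes features until no $2s$ of the remaining ones have much influence on the prediction.

\begin{algo}[Deletion]\label{alg:delete}
\emph{Input:} integers $1\le s\le d$ and $m\ge2s$.
\begin{enumerate}
\item For $D\subseteq[d]$ with $|D|\le m$, let $\mathcal G_D$ be the convex hull of $0$, $g_\emptyset$, and all $g_{[d]\setminus D'}$ with $D'\supseteq D$ and $|D'|\le m$. Let $f_D$ minimize $\|Y-f\|_n$ over $f\in\mathcal G_D$.
\item Start with $D=\emptyset$. While some $S$ with $|S|\le2s$ has
$\|f_{D\cup S}-f_D\|_n^2>v_0/\lfloor m/(2s)\rfloor$, replace $D$ by $D\cup S$. At the end put $f=f_D$.
\item Return $\widehat\sigma=\|Y-f\|_n$ and
$\displaystyle\widehat\tau=\max_{|S|=s}\ \min_{|S'|=s}\ \Delta(Y-f_{D\cup S\cup S'})$.
\end{enumerate}
\end{algo}

The second procedure is meant for a constant fraction of leaks. It selects a predictor $f$, which may itself be contaminated, and then builds a confidence set $\cT$ for its scaled bias
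\[
\theta=\sqrt N(P_1f-P_0f).
\]

\begin{algo}[Deconvolution]\label{alg:deconv}
\emph{Input:} a guaranteed eligible fraction $\gamma\in(0,1/2]$, a margin $\rho\in(0,\gamma]$, and a block size $q\le d$ large enough that $q\ge4/\rho$ and $a_q:=8e^{-\rho^2q/8}<a/2$. Put
\begin{gather*}
k=\lfloor(\gamma-\rho/4)q\rfloor,\qquad r=\lfloor\rho q/4\rfloor,\qquad k^*=q-k+r,\\
B=\min(\lfloor d/q\rfloor,n),\qquad M=B\tbinom qr,\qquad \lambda=B^{-1/4}.
\end{gather*}
\begin{enumerate}
\item Draw disjoint blocks $J_1,\dots,J_B\subseteq[d]$ of size $q$ uniformly at random. Below, $A$ ranges over the $M$ sets of size $r$ that lie inside a block.
\item Let $\widehat\Sigma=(\langle g_A,g_{A'}\rangle_n)$, and let $Q$ project onto its eigenvectors with eigenvalue above $\lambda M$. Split each predictor into a common part $c_A=\sum_{A'}Q_{AA'}g_{A'}$ and a remainder $e_A=g_A-c_A$. Put $\Gamma_b=(\langle e_A,e_{A'}\rangle_n)_{A,A'\subseteq J_b}$.
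\item Among the functions $c_A$, choose $f$ to minimize the $\lceil B/2\rceil$-th smallest of the numbers
\[
\rad_b(f)=\min_{F\subseteq J_b,\ |F|=k^*}\ \max_{A\subseteq F}\|f-c_A\|_n,\qquad b=1,\dots,B.
\]
\item Put $w_A=2\sqrt q\,\|f-c_A\|_n+2/q$. Let $\mathcal R_b$ be the set of vectors $x=(x_A)_{A\subseteq J_b}$ for which some $F\subseteq J_b$ of size $k$ has $|x_A|\le w_A$ for all $A\subseteq F$. Let $\zeta$ have iid coordinates with characteristic function $(1-|u|/\omega)_+$, where $\omega=\omega(q)$ is so large that $\Pr(|\zeta|_\infty>1/q)\le1/10$. Write
\[
K_b(x):=\Pr(x+\zeta\in\mathcal R_b)=\int e^{iu^\top x}\,\nu_b(du).
\]
The signed measure $\nu_b$ is symmetric and compactly supported; see \eqref{eq:fourier}.
\item Let $Z_A=\sqrt N\Delta(f-g_A)$ and $Z_b=(Z_A)_{A\subseteq J_b}$. Compute
\[
\widehat H(t)=\frac1B\sum_{b}\int e^{iu^\top(Z_b-t\one)+u^\top\Gamma_bu/2}\,\nu_b(du),\qquad \cT=\{t\in\mathbb R:\widehat H(t)\ge1/2\}.
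\]
If $\cT$ is empty, replace it by $\{0\}$.
\item With $z_q=\Phi^{-1}(1-a/2+a_q)$ and $\widehat\sigma=\|Y-f\|_n+1/q$, return
\[
\widehat\tau=\Delta(Y-f)+\frac{\min\cT}{\sqrt N},\qquad
I=\Delta(Y-f)+\frac{[\,\min\cT-z_q\widehat\sigma,\ \max\cT+z_q\widehat\sigma\,]}{\sqrt N}.
\]
\end{enumerate}
\end{algo}

\begin{remark}
Neither procedure tries to find the affected features. The set $D$ in Algorithm \ref{alg:delete} contains features that are influential, whether or not they leak.
\end{remark}

\begin{remark}
In Algorithm \ref{alg:deconv}, $Z_A$ has mean $\theta$ whenever $A$ is eligible. The set $\mathcal R_b$ asks whether some $k$ features in block $b$ agree on a proposed value of the bias. Applied to the raw $Z_b$, this search could fit the noise, since it runs over exponentially many subsets. The factor $e^{u^\top\Gamma_bu/2}$ cancels the noise that comes from the $e_A$, on average over blocks.
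\end{remark}

\subsection{The asymptotic behavior of the estimators}

We begin with the benchmark, which is the bound of Hahn \cite{hahn} restated for honest intervals. Proofs are deferred to the Appendix. In the lower bounds, $I$ may be any randomized function of the data, with auxiliary samples counted in $N$.

\begin{proposition}\label{prop:oracle}
Let $I$ be honest on $\cP(d,s)$. Along any sequence of laws with eligible sets $A$ of size at least $d-s$, we have $\sigma(I)\ge\limsup_N\sigma_A$.
\end{proposition}

Taking $s=d$ gives $\sigma(I)\ge\limsup\sigma_\emptyset$. Some prior restriction on the leaks is therefore indispensable, and screening cannot take its place.

Our first main result needs no assumption beyond the bound $s$. Let
\[
L=s\log(ed/s),\qquad
\varepsilon=\Big(\frac{s^2\log(ed/s)}{m}\Big)^{1/2}+\Big(\frac{mL^2\log(ed)}{n}\Big)^{1/4}.
\]

\begin{theorem}\label{thm:delete}
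Suppose $\varepsilon\le1$. There is a constant $C$, depending only on $p$ and $a$, such that Algorithm \ref{alg:delete} has the following properties for all predictors and all laws in $\cP(d,s)$.
\begin{itemize}
\item[(a)] $E\big|\sqrt N(\widehat\tau-\tau)-\G(Y-f)\big|\le C\varepsilon$.
\item[(b)] The interval $I=\widehat\tau\pm(z\widehat\sigma+\sqrt\varepsilon)/\sqrt N$ misses $\tau$ on each side with probability at most $a/2+C\sqrt\varepsilon$.
\item[(c)] For every eligible $A$ of size $d-s$,
\[
\widehat\sigma\le\min\Big\{\|Y\|,\ \|Y-g_\emptyset\|,\ \max_{|D|\le m}\|Y-g_{A\setminus D}\|\Big\}+R,\qquad E|R|\le C\varepsilon .
\]
\end{itemize}
\end{theorem}

If $m\gg s^2\log(ed/s)$ and the pilot is large enough, then $\varepsilon\to0$ and $I$ is honest. It is asymptotically no longer than the intervals from the difference in means, from pre-experiment adjustment, and from an oracle who knows $A$ but loses its $m$ most valuable features. If also $\max_{|D|\le m}\|Y-g_{A\setminus D}\|-\sigma_A\to0$, then $I$ is optimal by Proposition \ref{prop:oracle}. In particular, suppose the learner remains consistent for $\mu_A$ after any $o(d)$ deletions. Then $o(\sqrt{d/\log d})$ unknown leaks are free, even if accurate prediction requires almost all the features.

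To go beyond $\sqrt d$ leaks we use a different kind of redundancy, in which small groups of features measure a common signal. From now on $n,d\to\infty$ with $N$. We take limits first in $N$ and then in $q$, and call $R_{N,q}$ \emph{negligible} if $\lim_q\limsup_N\Pr(|R_{N,q}|>\eta)=0$ for every $\eta>0$. In these iterated limits, probabilities also average over the training sample.

\begin{assumption}\label{ass:latent}
There are a set $A^*\subseteq[d]$ with $|A^*|\ge(1-\gamma+\rho)d$ and an unobserved variable $U$, of which $X$ is a function, such that the following hold. i) The law of $(U,W_{A^*})$ is the same in both arms, and the $W_j$, $j\in A^*$, are independent given $U$. ii) There are positive numbers $\delta_q=o(q^{-1/2})$ and functions $g_0(U)\in[0,1]$, which may depend on $N$ and $q$, such that for a uniformly random $J\subseteq[d]$ of size $q$,
\[
\lim_{q\to\infty}\limsup_{N\to\infty}\Pr\big(\|E[g_A\mid U]-g_0\|>\delta_q\text{ for some }A\subseteq J\cap A^*\text{ of size }r\big)=0 .
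\]
\end{assumption}

Condition i) is a nonparametric measurement model for the unaffected features. It says nothing about the others. Condition ii) asks that different groups of features predict nearly the same thing on average. It does not restrict their noise. As in \cite{mlrate}, $g_0$ need not be the true regression function. Section \ref{sec:examples} verifies the condition in two families of models.

\begin{theorem}\label{thm:latent}
Let $\widehat\tau$ and $I$ be given by Algorithm \ref{alg:deconv}.
\begin{itemize}
\item[(a)] For each fixed $q$, the interval $I$ is honest on $\cP(d,\lfloor(1-\gamma)d\rfloor)$, uniformly over all predictors. This does not require Assumption \ref{ass:latent}.
\item[(b)] Under Assumption \ref{ass:latent}, both
\[
\sqrt N(\widehat\tau-\tau)-\G(Y-g_0)\qquad\text{and}\qquad\sqrt N\,|I|-2z\|Y-g_0\|
\]
are negligible, whatever the treatment does to the features outside $A^*$.
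\end{itemize}
\end{theorem}

With $\gamma=1/2$, the interval is valid whenever at most half of the features leak. Under the latent model it matches adjustment for the unobserved $g_0(U)$ when at most a fraction $1/2-\rho$ do. A cautious analyst may take $\gamma=0.01$ instead. The interval is then valid as long as one feature in a hundred is unaffected, and it gives the same full gain when the fraction that really leaks is at most $0.01-\rho$.

\section{Examples \& lower bounds}\label{sec:examples}

Suppose that $A^*$ and $U$ satisfy Assumption \ref{ass:latent} apart from ii), and that $Y$ is independent of $W_{A^*}$ given $U$ in each arm. Define
\[
\mu(U)=(1-p)E_1[Y\mid U]+pE_0[Y\mid U],\qquad\sigma_U=\|Y-\mu\| .
\]
Then $\sigma_U^2$ is the semiparametric efficiency bound when $U$ is observed. Call the learner \emph{consistent} if, for each fixed $q$, the maximum of $\|g_A-\mu_A\|$ over sets $A\subseteq J\cap A^*$ of size $r$ tends to zero in probability. No rate is required, and each of these regressions involves a fixed number of features.

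\medskip\noindent\textbf{Exchangeable features.} Given $U$, the $W_j$ with $j\in A^*$ are iid. The law of $(U,X,W_j)$ and the function $\mu$ are arbitrary but do not depend on $N$. The state $U$ is determined by $X$ and an infinite sequence of such features.

\medskip\noindent\textbf{Generalized linear factor models.} There is no $X$. The state $U$ has fixed finite dimension, and a fixed $C^1$ density $\pi$ that vanishes outside the unit ball and satisfies $\int|\nabla\pi|^2/\pi<\infty$. The function $\mu$ is the restriction of a fixed $C^2$ function. Given $U=u$, feature $j\in A^*$ has density
\[
\exp\{w\Lambda_j^\top u-\psi_j(\Lambda_j^\top u)\}
\]
with respect to some measure on $\mathbb R$, where $|\Lambda_j|\le1$. For a constant $c>0$, we have $c\le\psi_j''\le1/c$ and $|\psi_j'''|,|\psi_j''''|\le1/c$ on $[-2,2]$. For every unit vector $v$, at most $\rho d/10$ of the loadings have $|\Lambda_j^\top v|<c$. This allows any mixture of Gaussian, Poisson and binary features. The analyst need not know the model.

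\begin{proposition}\label{prop:examples}
In both families, a consistent learner satisfies Assumption \ref{ass:latent} ii), and $\|g_0-\mu\|$ is negligible.
\end{proposition}

The best function of $(U,W_{A^*})$ is $\mu(U)$, so $\sigma_{A^*}\ge\sigma_U$. Combining Theorem \ref{thm:latent} with Propositions \ref{prop:oracle} and \ref{prop:examples} therefore identifies the efficiency bound exactly.

\begin{corollary}
In both families, every honest interval has $\sigma(I)\ge\limsup\sigma_U$. With a consistent learner, the honest interval of Algorithm \ref{alg:deconv} has $\sqrt N|I|-2z\sigma_U$ negligible.
\end{corollary}

We turn to the limits of what any method can do. The next result concerns A/A tests, in which no feature is actually affected. The loss comes entirely from having to allow for leaks.

\begin{theorem}\label{thm:lower}
Let $\eta>0$, $1\le s\le d$ and $1\le m<d$, and suppose that
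\begin{equation}\label{eq:lowercond}
\frac{md}{d-m}=o\Big(s^2\log\big(1+\sqrt d/s\big)\Big).
\end{equation}
There is a sequence of laws with $P_0=P_1$, no $X$, and $\|Y\|$ a positive constant, such that
\[
\max_{|D|\le m}\sigma_{[d]\setminus D}\to0,
\qquad\text{yet}\qquad
\sigma(I)\ge(1-\eta)\|Y\|
\]
for every interval $I$ that is honest on $\cP(d,s)$.
\end{theorem}

If $s\le d^{1/2-c}$ for a fixed $c>0$, then \eqref{eq:lowercond} holds for every $m=o(s^2\log d)$. Hence the number of deletions in Theorem \ref{thm:delete} has the right order, including the logarithm, however large the samples are. If $s\gg\sqrt d$, then \eqref{eq:lowercond} holds with $m=\lfloor0.99d\rfloor$. Any one percent of the features may then predict the outcome almost perfectly while giving essentially no honest gain. So robustness to deleting a large fraction of the features cannot replace Assumption \ref{ass:latent}.

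Finally, the margin $\rho$ in that assumption cannot be zero.

\begin{proposition}\label{prop:half}
Let $\eta>0$ and $\gamma\in(0,1/2]$, and let $d\to\infty$ with $\gamma d$ an integer. There is a sequence of laws with $(1-\gamma)d$ eligible exchangeable features, $\sigma_U=0$, and $\|Y\|$ a positive constant, along which every interval honest on $\cP(d,(1-\gamma)d)$ has $\sigma(I)\ge(1-\eta)\|Y\|$.
\end{proposition}

\section{Implementation}

The analyst supplies a bound on the number of leaks in place of a list of safe features. Eligibility is a joint property. A treatment that changes the dependence between two features has affected at least one of them, even if both marginal laws stay the same. Since features may be vectors, metrics that are likely to move together can be bundled and counted once.

Algorithm \ref{alg:delete} has a built-in guarantee against doing harm. Algorithm \ref{alg:deconv} may return a long interval when Assumption \ref{ass:latent} fails. Its length can be capped by spending a small part of the level $a$ on a pre-experiment interval and intersecting the two.

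The procedures are designed to establish what is attainable, and we have not evaluated them on data. Algorithm \ref{alg:delete} uses up to $d^{O(m)}$ model fits. Algorithm \ref{alg:deconv} uses $O(d)$ fits, with a constant that is exponential in $q$, and its convergence in $d$ is slow. Some slowness should be expected: even in the scalar Gaussian model, a constant fraction of shifts leaves a minimax error of order $(\log d)^{-1/2}$ \cite{kotekal}.

\section{Conclusion}

ML variance reduction does not require knowing which features are independent of the treatment. In general, $s$ unknown leaks cost about as much as $s^2\log d$ deletions in the worst case. When the features measure a common state, any fixed minority of leaks is free to first order. Our upper and lower bounds for general distributions differ by a logarithmic factor when $s$ is close to $\sqrt d$, and we do not know the weakest possible form of Assumption \ref{ass:latent} ii). Cheaper algorithms with the same guarantees would be the most useful next step.

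\newpage
\appendix

\section{Proof of Proposition \ref{prop:oracle}}

Pass to a subsequence along which $\sigma_A$ converges to its limit superior $\sigma$, which we may assume positive. Put $R=Y-\mu_A$ and $\tau_A=E_1[Y\mid X,W_A]-E_0[Y\mid X,W_A]$. Then
\[
E_1[R\mid X,W_A]=p\tau_A,\qquad E_0[R\mid X,W_A]=-(1-p)\tau_A .
\]
It follows that $\langle R,g\rangle=0$ for every square-integrable function $g$ of $(X,W_A)$. This shows that $\mu_A$ is the best such function and that $\langle Y,R\rangle=\sigma_A^2$. Fix $0<h<2z$, and for large $N$ define
\[
dP_1'=\Big(1+\frac{h(R-P_1R)}{p\sigma_A\sqrt N}\Big)dP_1,\qquad
dP_0'=\Big(1-\frac{h(R-P_0R)}{(1-p)\sigma_A\sqrt N}\Big)dP_0 .
\]
In both arms the law of $(X,W_A)$ is multiplied by $1+h(\tau_A-\tau)/(\sigma_A\sqrt N)$, so $A$ remains eligible. The ATE increases by $h\sigma_A/\sqrt N$. Since $R$ is bounded, the log likelihood ratio of the sample is $h\G R/\sigma_A-h^2/2+o_p(1)$, which converges in law to $\mathcal N(-h^2/2,h^2)$. The total variation distance therefore tends to $2\Phi(h/2)-1<1-a$. Lemma \ref{lem:twopoint} gives $\sigma(I)\ge h\sigma/(2z)$. Let $h\uparrow2z$. \qed

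\section{Proof of Theorem \ref{thm:delete}}

\paragraph{Step 1: the loop stops.} Put $j_0=\lfloor m/(2s)\rfloor\ge m/(4s)$. If $D\subseteq D'$ and $|D'|\le m$, then $\mathcal G_{D'}\subseteq\mathcal G_D$. Since $f_D$ is a projection of $Y$ onto a convex set containing $f_{D'}$,
\[
\|Y-f_{D'}\|_n^2\ge\|Y-f_D\|_n^2+\|f_{D'}-f_D\|_n^2 .
\]
Each update thus raises $\|Y-f_D\|_n^2\in[0,v_0]$ by more than $v_0/j_0$, and there are at most $j_0-1$ updates. Hence $|D|\le m-2s$ throughout, and every function that the algorithm uses is defined.

Apply Lemma \ref{lem:basic}(iii) to $Y$ and the generators of $\mathcal G_\emptyset$. There are at most $3+(d+1)^m$ of these functions, so $E\,\err\le C\sqrt{m\log(ed)/n}$ and
\begin{equation}\label{eq:pilot}
E\sqrt{L\,\err}\le C\varepsilon .
\end{equation}
The difference of two convex combinations has coefficients of $\ell_1$ norm at most 2. When the loop stops, we therefore have
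\begin{equation}\label{eq:stable}
\|f_{D\cup S}-f\|^2\le 4v_0s/m+4\,\err\qquad\text{for all }|S|\le2s .
\end{equation}

\paragraph{Step 2: part (a).} Let $A$ be eligible of size $d-s$, and let $S^*=[d]\setminus A$. Taking $S=S^*$ in the outer maximum, or $S'=S^*$ in the inner minimum, gives
\[
\min_{|S|=s}\Delta(Y-f_{D\cup S^*\cup S})\le\widehat\tau\le\max_{|S|=s}\Delta(Y-f_{D\cup S^*\cup S}).
\]
Every $f_{D\cup S^*\cup S}$ is a function of $(X,W_A)$, so it has the same mean in both arms. Consequently
\[
\big|\sqrt N(\widehat\tau-\tau)-\G(Y-f)\big|\le\max_{|S|=s}\big|\G(f-f_{D\cup S^*\cup S})\big| .
\]
Given the pilot, this is a maximum over $\binom ds\le e^L$ fixed functions bounded by 1. By Lemma \ref{lem:basic}(ii), \eqref{eq:stable} and \eqref{eq:pilot}, its expectation is at most $C(\sqrt{sL/m}+\varepsilon+L/\sqrt N)$. Since $L/\sqrt N\le L/\sqrt n\le\varepsilon^2\le\varepsilon$, part (a) follows.

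\paragraph{Step 3: parts (b) and (c).} We have $|\widehat\sigma-\|Y-f\||\le2\sqrt{\err}$. By (a), \eqref{eq:pilot} and Markov's inequality, outside an event of probability $C\sqrt\varepsilon$ the miss $\tau<\inf I$ implies
\[
\G(Y-f)>z\|Y-f\|+\sqrt\varepsilon/2 .
\]
By Lemma \ref{lem:basic}(i), this has probability at most $a/2+C\varepsilon^{-3/2}N^{-1/2}\le a/2+C\sqrt\varepsilon$. The other side is symmetric.

For (c), the functions $0$, $g_\emptyset$ and $g_{A\setminus D}=g_{[d]\setminus(D\cup S^*)}$ all belong to $\mathcal G_D$. For each such $g$ we get $\widehat\sigma\le\|Y-g\|_n\le\|Y-g\|+2\sqrt{\err}$. \qed

\section{Proof of Theorem \ref{thm:latent}}

Here constants $C$ may depend on $q,p,\gamma,\rho$. The terms $o(1)$ and $o_p(1)$ refer to $N\to\infty$ with $q$ fixed, and they are uniform over laws and predictors. We identify the $r$-subsets of different blocks by ordering each block.

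\paragraph{Step 1: the decomposition.} Because $Q\widehat\Sigma(\mathrm{Id}-Q)=0$, we have $\langle c_A,e_{A'}\rangle_n=0$ for all $A,A'$. Thus $c_A=\Pi g_A$, where $\Pi$ is the orthogonal projection, in the pilot inner product, onto the span of the $c_A$. In particular $\|e_A\|_n$ and $\|f-c_A\|_n$ are at most $\sqrt{v_0}$, and $w_A\le C$. Let $\Gamma=(\mathrm{Id}-Q)\widehat\Sigma$ be the Gram matrix of all the $e_A$. Since $\mathrm{tr}\,\widehat\Sigma\le v_0M$,
\begin{equation}\label{eq:pca}
\mathrm{rank}\,\Pi\le v_0/\lambda,\qquad\|\Gamma\|_{\rm op}\le\lambda M,\qquad\|\Gamma\|_F^2\le v_0\lambda M^2 .
\end{equation}
From $\lambda MQ\preceq\widehat\Sigma$ and Cauchy--Schwarz we also get
\begin{equation}\label{eq:rows}
\sum_{A'}|Q_{AA'}|\le\sqrt{MQ_{AA}}\le\sqrt{v_0/\lambda}.
\end{equation}
Apply Lemma \ref{lem:basic}(iii) to $Y$ and the $M$ predictors. Then $E\,\err\le C\sqrt{\log n/n}$. Since $B\to\infty$ and $B\le n\le N$,
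\begin{equation}\label{eq:rates}
\lambda\to0,\qquad\lambda B\to\infty,\qquad\err/\lambda=o_p(1),\qquad\lambda^{-3/2}N^{-1/2}\to0 .
\end{equation}
Let $h$ be a linear combination of $Y$ and the $g_A$, $c_A$, $e_A$, with coefficients of $\ell_1$ norm at most $C$. By \eqref{eq:rows} and Lemma \ref{lem:basic}(i),(iii),
\begin{equation}\label{eq:approx}
|h|\le C\lambda^{-1/2},\qquad\|h\|^2=\|h\|_n^2+o_p(1),\qquad E'e^{i\G h}=e^{-\|h\|_n^2/2}+o_p(1),
\end{equation}
uniformly in $h$. Here $E'$ denotes expectation over the analysis sample alone.

\paragraph{Step 2: deconvolution.} The indicator of $\mathcal R_b$ is a Boolean function of the indicators $1\{|x_A|\le w_A\}$. It is therefore a multilinear polynomial in them. The coefficients $\alpha_{\mathcal J}$, indexed by families $\mathcal J$ of $r$-subsets, depend only on $q,k,r$, and $\alpha_\emptyset=0$. Independence of the coordinates of $\zeta$ and Fourier inversion give
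\begin{equation}\label{eq:fourier}
K_b(x)=\sum_{\mathcal J}\alpha_{\mathcal J}\prod_{A\in\mathcal J}\int_{-\omega}^{\omega}e^{iux_A}\,\frac{\sin(w_Au)}{\pi u}\Big(1-\frac{|u|}{\omega}\Big)du .
\end{equation}
This defines $\nu_b$. Since $w_A\le C$, we can write $\nu_b(du)=\beta_b(u)\nu(du)$, where $|\beta_b|\le1$ and $\nu$ is a finite, compactly supported measure that depends only on $q,p,\gamma,\rho$. The function $\widehat H$ is continuous, and it vanishes at infinity by the Riemann--Lebesgue lemma. So $\cT$ is compact.

Define the denoised statistics
\[
Z_A^\circ=Z_A+\G e_A=\sqrt N(P_1-P_0)(f-g_A)+\G(f-c_A),\qquad
H(t)=\frac1B\sum_bK_b(Z_b^\circ-t\one).
\]
We claim that
\begin{equation}\label{eq:denoise}
\sup_t|\widehat H(t)-H(t)|=o_p(1).
\end{equation}
For $u$ in the support of $\nu$, put $e_b=\sum_{A\subseteq J_b}u_Ae_A$. Then $\|e_b\|_n^2=u^\top\Gamma_bu\le C$. Let
\[
V_b(u)=e^{iu^\top Z_b^\circ}\big(e^{-i\G e_b+\|e_b\|_n^2/2}-1\big).
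\]
The variable $t$ enters only through the factor $e^{-itu^\top\one}$, which is common to all blocks. So the left side of \eqref{eq:denoise} is at most $\int|B^{-1}\sum_b\beta_b(u)V_b(u)|\,\nu(du)$.

Given the pilot and the blocks, $u^\top(Z_b^\circ-Z_{b'}^\circ)$ is a constant plus $\G c$. Here $c$ is a combination of common parts with coefficients of bounded $\ell_1$ norm, and $\langle c,e_b\rangle_n=\langle c,e_{b'}\rangle_n=0$. Expand $V_b\overline{V_{b'}}$ into four terms, and apply \eqref{eq:approx} to $c-e_b+e_{b'}$, $c-e_b$, $c+e_{b'}$ and $c$. This gives
\[
\big|E'V_b\overline{V_{b'}}\big|=e^{-\|c\|_n^2/2}\big|e^{\langle e_b,e_{b'}\rangle_n}-1\big|+o_p(1)\le C|\langle e_b,e_{b'}\rangle_n|+o_p(1),
\]
uniformly in $b,b',u$. By \eqref{eq:pca}, $B^{-2}\sum_{b,b'}\langle e_b,e_{b'}\rangle_n^2\le C\|\Gamma\|_F^2/B^2\le C\lambda$. Therefore
\[
E'\Big|\frac1B\sum_b\beta_b(u)V_b(u)\Big|^2\le C\sqrt\lambda+o_p(1).
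\]
Taking square roots and integrating over $\nu$ proves \eqref{eq:denoise}.

\paragraph{Step 3: part (a).} Let $A_0$ be eligible with $|A_0|\ge\gamma d$. Call block $b$ \emph{good} if $|J_b\cap A_0|\ge k$ and
\begin{equation}\label{eq:good}
|\G(f-c_A)|\le w_A-1/q\qquad\text{for all }A\subseteq J_b .
\end{equation}
By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, the first requirement fails with probability at most $e^{-\rho^2q/8}$. By \eqref{eq:approx} and Lemma \ref{lem:basic}(ii) with $x=2q$, the second fails with probability at most $2^{q+1}e^{-2q}+o(1)\le e^{-q}+o(1)$. Markov's inequality shows that at least $3/4$ of the blocks are good, with probability at least $1-a_q-o(1)$.

For eligible $A$ we have $Z_A^\circ=\theta+\G(f-c_A)$. In a good block, any $k$-subset of $J_b\cap A_0$ therefore shows that $Z_b^\circ-\theta\one+\zeta\in\mathcal R_b$ whenever $|\zeta|_\infty\le1/q$. So $H(\theta)\ge\frac34\cdot\frac9{10}>\frac12$ on the event above. By \eqref{eq:denoise},
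\begin{equation}\label{eq:cover}
\Pr(\widehat H(\theta)\ge1/2)\ge1-a_q-o(1).
\end{equation}
Next, $\sqrt N\Delta(Y-f)+\theta=\sqrt N\tau+\G(Y-f)$. When $\theta\in\cT$, the miss $\tau<\inf I$ thus implies $\G(Y-f)>z_q\widehat\sigma$. By \eqref{eq:approx}, $\widehat\sigma\ge\|Y-f\|+1/(2q)$ with probability $1-o(1)$. Lemma \ref{lem:basic}(i) and \eqref{eq:rates} now give
\[
\Pr(\G(Y-f)>z_q\widehat\sigma)\le a/2-a_q+o(1).
\]
Together with \eqref{eq:cover} and the symmetric argument, this proves (a).

\paragraph{Step 4: the common parts recover $g_0$.} From here on Assumption \ref{ass:latent} holds, and we take $A_0=A^*$. Call an event \emph{typical} if its probability tends to one in the iterated limit. Write $\delta=\delta_q$. For $A\subseteq A^*$ put $h_A=E[g_A\mid U]$ and $\xi_A=g_A-h_A$. For the analysis, we attach the unobserved $U$ to each sampled user, so that the pilot inner product and $\Pi$ extend to these functions. We add $g_0$ and the $h_A$ to the family defining $\err$, which preserves \eqref{eq:rates}.

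Call block $b$ \emph{regular} if $|J_b\cap A^*|\ge k^*$ and $\|h_A-g_0\|\le\delta$ for all $A\subseteq J_b\cap A^*$. We have $k^*\le(1-\gamma+\rho/2)q+1$. Hoeffding's inequality, condition ii) and Markov's inequality then show that the fraction of irregular blocks is negligible. We work on the typical event that there are $B'\ge B/2$ regular blocks.

In each regular block choose $A_b\subseteq J_b\cap A^*$ to maximize $\|\Pi\xi_A\|_n$. By conditional independence, $\langle\xi_A,\xi_{A'}\rangle=0$ when $A$ and $A'$ lie in different blocks. So the pilot Gram matrix of the $\xi_{A_b}$ has operator norm at most $v_0+4B\,\err$. Summing over an orthonormal basis of the range of $\Pi$, and using \eqref{eq:pca} and \eqref{eq:rates}, we obtain
\begin{equation}\label{eq:bessel}
\sum_{b\text{ regular}}\|\Pi\xi_{A_b}\|_n^2\le\frac{v_0}{\lambda}(v_0+4B\,\err)=o_p(B).
\end{equation}
Let $\bar g$ be the average of the $g_{A_b}$. The same operator norm bound shows that the average of the $\xi_{A_b}$ has pilot norm $o_p(1)$, so $\|\bar g-g_0\|_n\le\delta+o_p(1)$. Also $\|\bar g-\Pi\bar g\|_n^2\le\|\Gamma\|_{\rm op}/B'\le C\lambda$. Hence $\|g_0-\Pi g_0\|_n\le\delta+o_p(1)$. For $A\subseteq J_b\cap A^*$ in a regular block, write
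\[
c_A-g_0=\Pi\xi_A+\Pi(h_A-g_0)-(g_0-\Pi g_0).
\]
By \eqref{eq:bessel}, all but $o_p(B)$ of the regular blocks satisfy
\begin{equation}\label{eq:close}
\|c_A-g_0\|_n\le3\delta\qquad\text{for all }A\subseteq J_b\cap A^* .
\end{equation}
Let $\mathcal B$ be the set of blocks that are good and regular and satisfy \eqref{eq:close}. We have shown that $|\mathcal B|\ge3B/4$ is typical.

\paragraph{Step 5: part (b).} Suppose $|\mathcal B|\ge3B/4$. Any candidate $f'=c_A$ covered by \eqref{eq:close} has $\rad_b(f')\le6\delta$ for all $b\in\mathcal B$. The selected $f$ therefore has $\rad_b(f)\le6\delta$ in at least half of the blocks, and so in some $b\in\mathcal B$. The minimizing set $F$ in that block meets $A^*$ in at least $2k^*-q\ge r$ elements, because $k\le q/2$. By \eqref{eq:close},
\begin{equation}\label{eq:center}
\|f-g_0\|_n\le9\delta .
\end{equation}
For $b\in\mathcal B$ and $A\subseteq J_b\cap A^*$, it follows from \eqref{eq:close}, \eqref{eq:center} and \eqref{eq:good} that
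\[
w_A\le w:=24\sqrt q\,\delta+2/q,\qquad|Z_A^\circ-\theta|\le w-1/q .
\]
Every $k$-subset of $J_b$ contains such an $A$, since $k+k^*-q=r$. If $|t-\theta|>2w$ and $|\zeta|_\infty\le1/q$, then $|Z_A^\circ-t+\zeta_A|>w_A$ for these $A$. Thus $Z_b^\circ-t\one+\zeta\notin\mathcal R_b$. We conclude that
\[
H(t)\le\tfrac14+\tfrac1{10}<\tfrac12\qquad\text{whenever }|t-\theta|>2w .
\]
By \eqref{eq:denoise} and \eqref{eq:cover}, the event $\theta\in\cT\subseteq[\theta-2w,\theta+2w]$ is typical. Moreover $w\to0$ as $q\to\infty$. Finally,
\begin{align*}
\sqrt N(\widehat\tau-\tau)-\G(Y-g_0)&=\G(g_0-f)+(\min\cT-\theta),\\
\sqrt N\,|I|&=\max\cT-\min\cT+2z_q\widehat\sigma .
\end{align*}
By \eqref{eq:center}, \eqref{eq:rows} and Lemma \ref{lem:basic}(iii), both $\|f-g_0\|$ and $\widehat\sigma-\|Y-g_0\|$ are negligible. Chebyshev's inequality, applied conditionally, shows the same for $\G(g_0-f)$. Since $z_q\to z$, part (b) follows. \qed

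\section{Proof of Proposition \ref{prop:examples}}

For $A\subseteq A^*$ we have $\mu_A=E[\mu(U)\mid X,W_A]$. Conditional expectation given $U$ contracts $\|\cdot\|$. By consistency, it is enough to verify condition ii) with $\mu_A$ in place of $g_A$ and then add $1/q$ to $\delta_q$.

For exchangeable features, $E[\mu_A\mid U]$ is the same function for every $A\subseteq A^*$ of size $r$. Take it as $g_0$. Then $\|g_0-\mu\|\le\|\mu_A-\mu\|$, which tends to zero as $r\to\infty$ by martingale convergence.

For the factor model take $g_0=\mu$. In what follows, constants do not depend on $q$, $N$ or $A$. The slabs $\{\Lambda:|\Lambda^\top v|<c\}$ form a Vapnik--Chervonenkis class. For fixed $q$ and $d\to\infty$, sampling with and without replacement agree in total variation. By the uniform law of large numbers, it is typical that for every unit $v$, at most $\rho q/8$ members of $J\cap A^*$ have $|\Lambda_j^\top v|<c$. On this event, for large $q$, every $A\subseteq J\cap A^*$ of size $r$ satisfies $r^{-1}\sum_{j\in A}\Lambda_j\Lambda_j^\top\succeq(c^2/3)\,\mathrm{Id}$.

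Fix such an $A$. Put $V=r^{-1}\sum_{j\in A}\Lambda_jW_j$ and $F(u)=r^{-1}\sum_{j\in A}\Lambda_j\psi_j'(\Lambda_j^\top u)$, so that $E[V\mid U]=F(U)$. On the ball $|u|<2$, the symmetric matrix $\nabla F$ is at least $(c^3/3)\,\mathrm{Id}$, and $F$ has bounded second derivatives. So $F$ is a diffeomorphism onto an open set, and its inverse has bounded first and second derivatives. Multiply $\mu$ by a smooth cutoff that equals 1 for $|u|\le1$ and 0 for $|u|\ge3/2$. Then $\varphi=\mu\circ F^{-1}$, extended by zero, is $C^2$ with bounded Hessian. With $v=(\nabla F)^{-1}\nabla\mu$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\varphi(V)=\mu(U)+v(U)^\top(V-F(U))+R,\qquad ER^2\le CE|V-F(U)|^4\le C/r^2 .
\end{equation}
The last bound uses conditional independence and the bounded second and fourth cumulants.

Conditioning \eqref{eq:taylor} on $U$ shows that $E[\varphi(V)\mid U]$ is within $C/r$ of $\mu$ in $L^2$. Now condition on $W_A$ instead. The gradient in $u$ of the log likelihood is $r(V-F(u))$. Since $\pi$ is $C^1$ with compact support, integration by parts gives
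\[
E[v(U)^\top(V-F(U))\mid W_A]=-\frac1rE\big[\mathrm{div}\,v(U)+v(U)^\top\nabla\log\pi(U)\mid W_A\big].
\]
The right side has $L^2$ norm at most $C/r$. Thus $\varphi(V)$ is within $C/r$ of $\mu_A$ in $L^2$. Together the two bounds give $\|E[\mu_A\mid U]-\mu\|\le C/r=o(q^{-1/2})$. \qed

\section{Proof of Theorem \ref{thm:lower} and Proposition \ref{prop:half}}

Let $G$ be standard normal and $\phi(x)=\min\{1,\max\{0,1/2+x/K\}\}$. The correlation $\chi$ between $\phi(G)$ and $G$ tends to 1 as $K\to\infty$. Fix $K$ and $0<h<2z$ such that $h\chi/(2z)\ge1-\eta$. Put
\[
\kappa_1=\sqrt{\frac{1-p}{pN}},\qquad\kappa_0=-\sqrt{\frac{p}{(1-p)N}} .
\]
Then $pN\kappa_1^2+(1-p)N\kappa_0^2=1$ and $\kappa_1-\kappa_0=\sqrt{v_0/N}$. In both proofs, $Y$ is distributed as $\phi(G)$ in both arms under the base law, and as $\phi(G+h\kappa_t)$ in arm $t$ under the alternatives. The derivative of $E\phi(G+x)$ at $x=0$ is $\Cov(\phi(G),G)$. The base ATE is zero, and the alternative ATE $\tau'$ satisfies
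\[
\sqrt N\tau'\to h\chi\|Y\| .
\]
By Lemma \ref{lem:twopoint}, it suffices to find a mixture of alternatives in the model whose total variation distance from the base law is at most $2\Phi(h/2)-1+o(1)$.

\paragraph{Theorem \ref{thm:lower}.} Define
\[
\alpha^2=\epsilon\log(1+\sqrt d/s),\qquad\beta=h/(\alpha s).
\]
By \eqref{eq:lowercond}, we can let $\epsilon\in(0,1)$ tend to zero so slowly that $\beta^2md/(d-m)\to0$. For the base law take, in both arms,
\[
W\sim\mathcal N(0,\Omega^{-1}),\qquad\Omega=\mathrm{Id}-\one\one^\top/d+\beta^2\one\one^\top,\qquad G=\beta\one^\top W,\qquad Y=\phi(G).
\]
Then $G$ is standard normal. The projection of $W$ onto $\one^\perp$ is independent of $G$ and is standard Gaussian on that subspace. For $|D|=m$,
\[
\Var(G\mid W_{[d]\setminus D})=\beta^2\one^\top(\Omega_{DD})^{-1}\one=\frac{\beta^2m}{1-m/d+\beta^2m}\le\frac{\beta^2md}{d-m}\to0 .
\]
Since $\phi$ is Lipschitz, $\max_{|D|\le m}\sigma_{[d]\setminus D}\to0$.

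For $|S|=s$, define an alternative by shifting the mean of $W$ to $\kappa_t\alpha\one_S$ in arm $t$, and keep $Y=\phi(\beta\one^\top W)$. The set $[d]\setminus S$ is eligible, and $G$ is shifted by $h\kappa_t$. Let $T_i$ be the arm of user $i$ and $W^{(i)}$ their features. The statistic $\sum_i\kappa_{T_i}W^{(i)}$ is sufficient for this Gaussian family, and it has law $\mathcal N(\alpha\one_S,\Omega^{-1})$.

Now mix uniformly over $S$. The component of the statistic along $\one$ is shifted by $h$ standard deviations for every $S$. It contributes $2\Phi(h/2)-1$ to the total variation distance. The component in $\one^\perp$ is independent of it, and its chi-square divergence from the base law is
\[
E\exp\{\alpha^2(|S\cap S'|-s^2/d)\}-1\le\exp\Big\{\frac{s^2}{d}\big(e^{\alpha^2}-1-\alpha^2\big)\Big\}-1 .
\]
Here $S,S'$ are independent and uniform, and we bounded the hypergeometric moment generating function by the binomial one \cite{hoeffding}. By Bernoulli's inequality,
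\[
e^{\alpha^2}-1-\alpha^2\le(e^{\alpha^2}-1)^2\le\epsilon^2d/s^2 .
\]
The divergence is thus at most $e^{\epsilon^2}-1\to0$, as required. \qed

\paragraph{Proposition \ref{prop:half}.} Fix $S$ with $|S|=\gamma d$. In arm $t$ let
\[
Y=\phi(U),\qquad W_j=U+\xi_j-h\kappa_t1\{j\in S\},
\]
where the $\xi_j$ are iid standard normal and independent of $U$. Under the base law, $U$ is standard normal in both arms. The features outside $S$ are then eligible and exchangeable, and $\sigma_U=0$. Under the alternative, $U\sim\mathcal N(h\kappa_t,1)$ in arm $t$, and now $S$ is eligible. Since $\gamma\le1/2$, both laws belong to $\cP(d,(1-\gamma)d)$. The conditional law of the data given the latent states is the same under both. Their total variation distance is therefore at most that between the latent samples, which is $2\Phi(h/2)-1$. \qed

\section{Proof of auxiliary lemmas}

\begin{lemma}\label{lem:basic}
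Let $h$ be a fixed function with $|h|\le b$, and let $G$ be standard normal. The following hold with $C$ depending only on $p$.
\begin{itemize}
\item[(i)] For $\varphi\in C^3$, $|E\varphi(\G h)-E\varphi(\|h\|G)|\le Cb^3\sup|\varphi'''|/\sqrt N$. For $x,\eta>0$,
\[
\Pr(\G h>x\|h\|+\eta)\le1-\Phi(x)+Cb^3/(\eta^3\sqrt N).
\]
\item[(ii)] For $x>0$, $\Pr(|\G h|>\sqrt{2x}\,\|h\|+Cbx/\sqrt N)\le2e^{-x}$. For at most $e^L$ such functions, with $L\ge1$,
\[
E\max_h|\G h|\le C\big(\sqrt L\max_h\|h\|+bL/\sqrt N\big).
\]
\item[(iii)] For a fixed family of at most $F$ functions with values in $[0,1]$, where $F\ge2$, let $\err$ be the largest value of $|\langle g,g'\rangle_n-\langle g,g'\rangle|$ over its members. Then $E\,\err\le C\sqrt{\log F/n}$. Every linear combination $g$ of the members whose coefficients have $\ell_1$ norm at most $b$ satisfies $\big|\|g\|_n^2-\|g\|^2\big|\le b^2\err$.
\end{itemize}
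\end{lemma}

\begin{proof}
The variable $\G h$ is a sum of $N$ independent centered terms, each bounded by $Cb/\sqrt N$, with total variance $\|h\|^2$. Replace the terms one at a time by Gaussian variables with the same variances. A third-order Taylor expansion gives the first bound in (i). For the second, take $\varphi$ to rise smoothly from 0 at $x\|h\|$ to 1 at $x\|h\|+\eta$. The tail bound in (ii) is Bernstein's inequality, and the maximal inequality follows from a union bound and integration. For (iii), apply Hoeffding's inequality and a union bound to the pilot means of the functions and of their pairwise products, and then use bilinearity.
\end{proof}

\begin{lemma}\label{lem:twopoint}
Let $\mathbb P_N$ be the law of the data under a member of $\cP(d,s)$ with ATE $\tau$. Let $\mathbb Q_N$ be a finite mixture of such laws, all with ATE $\tau+\beta_N/\sqrt N$. Suppose that along a subsequence $\beta_N\to\beta>0$ and $\limsup\mathrm{TV}(\mathbb P_N,\mathbb Q_N)<1-a$. Then every interval honest on $\cP(d,s)$ has $\sigma(I)\ge\beta/(2z)$ along $\mathbb P_N$.
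\end{lemma}

\begin{proof}
Otherwise there is $\ell<\beta$ with $\mathbb P_N(\sqrt N|I|\le\ell)\to1$. Consider the event $\{\sup I\ge\tau+\beta_N/\sqrt N\}$ along the subsequence. By honesty, its $\mathbb Q_N$-probability is at least $1-a/2-o(1)$. For large $N$, this event and $\sqrt N|I|\le\ell$ together imply $\inf I>\tau$. Its $\mathbb P_N$-probability is therefore at most $a/2+o(1)$. The total variation distance is then at least $1-a-o(1)$, a contradiction.
\end{proof}

\end{document}
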